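# Exponentially Accurate Limit Cycles for Finite Control Set Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit cycle finite control set model predictive control (FCS-MPC) stabilizes a precomputed periodic switching pattern, so its steady-state offset is the mean output error of that pattern. This paper determines how the smallest offset decreases with the period $p$. We consider discrete-time switched affine systems with invertible state matrices that have a stabilizable limit cycle whose constraint margin absorbs one inserted input. A rank test separates two cases. If a combination of the outputs obeys a linear balance law, as for linear plants, the offset decays at most polynomially for almost every reference. Otherwise it is at most $e^{-cp}$ for every reference in the interior of the attainable set and all large $p$. In the second case, for almost every such reference, the shortest period that gives accuracy $\varepsilon$ is of order $\log(1/\varepsilon)$. This order can be reached with an arbitrarily small loss in mean square ripple or switching frequency, and an explicit algorithm gives periods of order $\log^2(1/\varepsilon)$. The results hold in all dimensions and allow unstable subsystems. A buck-boost converter benchmark is shown to belong to the exponential case.

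## 1 Introduction

A switched power converter generally cannot hold its output at a reference value. It can only oscillate around it. A predictable oscillation is obtained by selecting a limit cycle offline and stabilizing it online. Switching rules for this purpose were designed in [3, 4]. Following [2], Xu and Lazar [1] developed an FCS-MPC scheme that stabilizes a limit cycle under state constraints.

The design in [1] starts by fixing a period $p$ and minimizing the mean output error over all $p$-periodic input sequences. The minimum is the offset of the closed loop, while $p$ is the number of terminal costs and terminal sets that must be computed and stored. The period is selected by hand. This leaves a basic question open: how long must a limit cycle be to achieve a given accuracy?

For linear plants the answer is familiar from digital pulse width modulation. The mean output is determined by the duty cycle, which is a multiple of $1/p$, so each additional bit of resolution doubles the length of the pattern [5, 6]. Averaged models predict a similar barrier for all converters, since they retain only the duty cycles.

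We show that this prediction fails unless the system has a specific algebraic structure. In its absence, the *order* of the inputs provides a number of bits proportional to the period. We assume invertible state matrices and one stabilizable limit cycle with a constraint margin (Assumptions 4 and 5). The main contributions are:

*(i)* A dichotomy, decided by a rank test, between polynomial and exponential decay of the best mean error, for almost every reference in the interior of the attainable set. The exponential upper bound holds for every interior reference.

*(ii)* In the exponential case, limit cycles that also satisfy the state constraints, admit terminal sets whose size does not shrink with $p$, and nearly minimize a secondary cost such as ripple or switching frequency.

*(iii)* In the same case, an algorithm that uses $O(p)$ arithmetic operations to produce a limit cycle with error $e^{-c\sqrt p}$.

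**Remark 1.** Sums over periodic orbits are a classical subject in hyperbolic dynamics, where our balance laws correspond to coboundary relations. Qualitative density results for such sums are given in [7, 8]. The closest quantitative result is due to Petkov and Stoyanov [9], who count scalar periodic sums in exponentially shrinking intervals. They assume strong spectral estimates for a transfer operator, and apply their result to flows with additional regularity. Here the hypothesis is a rank condition, the output is a vector, and no such regularity is needed.

**Remark 2.** Our main estimate uses the cancellation method of Dolgopyat [10], with the type of norm and induction on scales found in [11, 12]. The extension to higher dimensions in [13] requires doubling measures and a nonorthogonality condition on all pairs of Euclidean balls. The treatment of overlaps in [14] concerns maps of the line. Products of general state matrices produce sets that are both eccentric and overlapping. We handle them by letting the partition of future inputs depend on the past inputs (Proposition 15).

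Section 2 introduces the setting and Section 3 states the main results. Section 4 constructs the limit cycles. Section 5 treats examples, and Section 6 concludes.

**Notation and basic definitions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. A matrix is Schur if its spectral radius is less than one. A *word* $w$ is a finite input sequence and $|w|$ is its length. The word $vw$ consists of $v$ followed by $w$, and $w^k$ is $w$ repeated $k$ times. The oscillation of a function $F$ on a set $P$ is $\operatorname{osc}_PF:=\sup_{a,a'\in P}|F(a)-F(a')|$. "Almost every" refers to Lebesgue measure.

## 2 Preliminaries

Consider the switched affine system
$$
x(k+1)=A_{u(k)}x(k)+b_{u(k)},\qquad y(k)=C_{u(k)}x(k)+d_{u(k)},\tag{1}
$$
with $x\in\mathbb X\subseteq\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$ and $u\in\mathbb U$, where $\mathbb U$ has $N_s$ elements. The case $\mathbb X=\mathbb R^{n_x}$ is allowed.

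If a word $w$ is applied from the state $x$, we denote the final state by $\phi_w(x)=A_wx+b_w$ and the sum of the $|w|$ outputs by $C_wx+d_w$. Then
$$
\begin{aligned}
A_{vw}&=A_wA_v, & b_{vw}&=A_wb_v+b_w,\\
C_{vw}&=C_v+C_wA_v, & d_{vw}&=d_v+d_w+C_wb_v .
\end{aligned}\tag{2}
$$
The interaction term $C_wb_v$ is the source of the additional resolution.

### 2.1 Admissible limit cycles

If $A_w$ is Schur, repeating $w$ generates a unique limit cycle. Its initial state and mean output are
$$
x_w:=(I-A_w)^{-1}b_w,\qquad m(w):=\frac{C_wx_w+d_w}{|w|}.
$$

**Definition 3.** A word $w$ is *admissible* if $A_w$ is Schur and its limit cycle lies in $\operatorname{int}\mathbb X$.

These are the limit cycles for which the terminal ingredients of [1] can be computed. For a reference $r\in\mathbb R^{n_y}$, define
$$
e_p(r):=\min\{|m(w)-r| : w\text{ admissible},\ |w|=p\},
$$
with $\min\emptyset=\infty$. This is the limit cycle selection problem of [1], in the Euclidean norm and restricted to admissible words.

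**Assumption 4.** The matrices $A_u$, $u\in\mathbb U$, are invertible.

**Assumption 5.** There is an admissible word $\omega$ such that, for every $u\in\mathbb U$, the trajectory from $x_\omega$ under $u\omega\omega\cdots$ stays in $\operatorname{int}\mathbb X$.

Assumption 4 holds for every zero-order-hold discretization. Without state constraints, Assumption 5 only asks that some $A_w$ be Schur.

An admissible word $w$ is *linked* to $\omega$ if there are words $s,t$, possibly empty, such that two trajectories stay in $\operatorname{int}\mathbb X$: the one from $x_\omega$ under $sww\cdots$, and the one from $x_w$ under $t\omega\omega\cdots$. Without state constraints, all admissible words are linked. The *attainable set* $\mathbb Y$ is the closed convex hull of the means of the linked words.

To account for other steady-state specifications, fix a continuous function $l:\mathbb R^{n_x}\times\mathbb U\times\mathbb U\to[0,\infty)$. Let $L(w)$ be the mean of $l(x(k),u(k),u(k+1))$ over the limit cycle of $w$. Examples are the mean square ripple, the switching frequency and their weighted sums. The best value obtainable by time sharing between linked limit cycles is
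$$
L^*(r):=\inf\Big\{\sum_i\pi_iL(w_i):\ \sum_i\pi_im(w_i)=r\Big\},
$$
where the infimum is over finite convex combinations with linked words $w_i$. This function is finite and convex on $\operatorname{int}\mathbb Y$, and hence continuous there.

### 2.2 Balance laws

Let $\mathcal R$ be the smallest linear subspace that contains the vectors $\phi_u(x_\omega)-x_\omega$ and is invariant under all $A_u$. The affine space $x_\omega+\mathcal R$ is invariant under (1). It contains every admissible limit cycle, because such a cycle attracts the trajectory that starts at $x_\omega$ and uses the same inputs.

**Definition 6.** A *balance law* is a pair $\xi\in\mathbb R^{n_y}\setminus\{0\}$, $h\in\mathbb R^{n_x}$ such that
$$
\xi^\top C_ux=h^\top(I-A_u)x\qquad\forall x\in\mathcal R,\ \forall u\in\mathbb U.\tag{3}
$$

The volt-second balance of a buck converter is an example. To test for balance laws, set
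$$
H:=C_\omega(I-A_\omega)^{-1},\qquad \widetilde C_u:=C_u-H(I-A_u).
$$

**Lemma 7.** System (1) has no balance law if and only if $\sum_{u\in\mathbb U}\widetilde C_u\mathcal R=\mathbb R^{n_y}$.

**Proof.** If $\xi\ne0$ is orthogonal to the sum, then $(\xi,H^\top\xi)$ is a balance law. Conversely, summing (3) along $\omega$ gives $\xi^\top C_\omega=h^\top(I-A_\omega)$ on $\mathcal R$. Since $I-A_\omega$ maps $\mathcal R$ onto itself, $h^\top=\xi^\top H$ on $\mathcal R$. Then (3) says that $\xi$ is orthogonal to every $\widetilde C_u\mathcal R$. ∎

## 3 Accuracy of limit cycles

**Theorem 8.** Let Assumptions 4 and 5 hold.

*(i)* If there is no balance law, then $\operatorname{int}\mathbb Y\neq\emptyset$. For every compact set $\mathbb K\subset\operatorname{int}\mathbb Y$ there are $c>0$ and $p_0$ such that
$$
e_p(r)\le e^{-cp}\qquad\forall r\in\mathbb K,\ \forall p\ge p_0 .
$$

*(ii)* If there is a balance law, then for almost every $r$ we have $e_p(r)\ge p^{-N_s-1}$ for all large $p$.

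*(iii)* In both cases, $e_p(r)=O(1/p)$ for every $r\in\operatorname{int}\mathbb Y$. For almost every $r$, we have $e_p(r)\ge p^{-2}N_s^{-p/n_y}$ for all large $p$.

The exponential bound is a consequence of the following stronger statement.

**Theorem 9.** Let Assumptions 4 and 5 hold and suppose that there is no balance law. Let $r\in\operatorname{int}\mathbb Y$ and $\eta>0$. There are $c>0$, $p_0$ and a neighborhood of $r$ such that the following hold for every $r'$ in this neighborhood and every $p\ge p_0$.

*(i)* Some admissible word $w$ of length $p$ satisfies
$$
|m(w)-r'|\le e^{-cp},\qquad L(w)\le L^*(r)+\eta .
$$

*(ii)* A word with the same properties, but with error at most $e^{-c\sqrt p}$, can be computed with $O(p)$ real arithmetic operations, comparisons and roundings. The computation uses finitely many precomputed words and matrices that do not depend on $p$ or $r'$.

The consequence for predictive control is as follows.

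**Corollary 10.** Let Assumptions 4 and 5 hold, let $\mathbb X$ be a bounded polytope and let $r\in\operatorname{int}\mathbb Y$.

If there is no balance law, then for every small $\varepsilon>0$ there is a limit cycle FCS-MPC scheme of period $O(\log(1/\varepsilon))$ whose long-run mean output is within $\varepsilon$ of $r$ from every initially feasible state. Its terminal sets contain balls of a radius independent of $\varepsilon$. For almost every $r$, the order of the period cannot be improved.

If there is a balance law, then for almost every $r$ and all small $\varepsilon$, every admissible limit cycle with this accuracy has period at least $\varepsilon^{-1/(N_s+1)}$.

We prove the lower bounds now. The remaining statements are proved in Section 4.5.

**Proof of the lower bounds in Theorem 8.** Let $(\xi,h)$ be a balance law with $|\xi|=1$. By (3), along trajectories in $x_\omega+\mathcal R$ the quantity
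$$
\xi^\top y(k)+h^\top\big(x(k+1)-x(k)\big)
$$
depends only on $u(k)$. The second term sums to zero over a limit cycle. Thus $\xi^\top m(w)$ depends only on how often each input occurs in $w$, and it takes at most $(p+1)^{N_s-1}$ values for $|w|=p$. The $p^{-N_s-1}$-neighborhood of these values has length $O(p^{-2})$. The Borel–Cantelli lemma, applied to $\xi^\top r$, proves *(ii)*.

In general, there are at most $N_s^p$ means of period $p$. The balls of radius $p^{-2}N_s^{-p/n_y}$ around them have total volume $O(p^{-2})$. The Borel–Cantelli lemma gives the lower bound in *(iii)*. ∎

## 4 Construction of the limit cycles

We build a word of length $p$ whose output sum is close to $pr'$. It has three parts. The first occupies most of the period and leaves a bounded error. The second has length $o(p)$ and makes the error smaller than any power of $1/p$. The third has length proportional to $p$ and makes it exponentially small.

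Assumptions 4 and 5 hold throughout. Constants in $O(\cdot)$ may depend on the system, $r$, $\eta$ and fixed finite families of words. They do not depend on the lengths or frequencies being varied.

### 4.1 Safe words

Shift the state and the output so that $x_\omega=0$ and $m(\omega)=0$. Then replace $y(k)$ by $y(k)+H(x(k+1)-x(k))$. This does not change the mean over any limit cycle, and it replaces $C_u$ by $\widetilde C_u$. We drop the tildes. With this normalization,
$$
b_\omega=0,\qquad C_\omega=0,\qquad d_\omega=0.\tag{4}
$$

Let $\mathcal B:=\{x:|x|\le\rho\}$. A word $w$ is *safe* if $\|A_w\|\le1/2$, $\phi_w(\mathcal B)\subseteq\mathcal B$, and every trajectory from $\mathcal B$ under $w$ stays in $\operatorname{int}\mathbb X$. Safe words are admissible, and concatenations of safe words are safe.

**Lemma 11.** Take finitely many linked words $w_i$, with connecting words $s_i,t_i$. There are $\rho>0$ and $N_0$ such that $\omega^N$ and $u\omega^N$ are safe for all $N\ge N_0$ and $u\in\mathbb U$, and $s_iw_i^kt_i\omega^{N_0}$ is safe for all large $k$. Moreover, there are safe words of every sufficiently large length.

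**Proof.** The trajectories in Assumption 5 and in the definition of linked words converge to limit cycles in $\operatorname{int}\mathbb X$. They therefore lie in a compact subset of $\operatorname{int}\mathbb X$. The trajectory from $0$ under $s_iw_i^kt_i\omega\omega\cdots$ follows two of them in succession, with an error that tends to zero as $k\to\infty$.

The transition matrices along all the words in question are bounded uniformly in $N$ and $k$. Hence a sufficiently small $\rho$ ensures the state constraints for all initial states in $\mathcal B$. Taking first $N_0$ and then $k$ large gives $\|A_w\|\le1/2$ and $|b_w|\le\rho/2$ for each of these words $w$.

Finally, every large length is obtained by concatenating fewer than $|\omega|$ copies of $u\omega^{N_0}$ with one word $\omega^N$. ∎

From now on, $\rho$ is as in Lemma 11. Let $\mathcal C$ be the smallest linear space of matrices that contains all $C_u$ and is invariant under right multiplication by all $A_u$. By (2), $b_w\in\mathcal R$ and $C_w\in\mathcal C$ for every word $w$.

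**Lemma 12.** There is a finite set $\mathcal A$ of safe words of equal length, containing a power $o$ of $\omega$, such that
$$
\operatorname{span}\{b_\alpha:\alpha\in\mathcal A\}=\mathcal R,\qquad \operatorname{span}\{C_\alpha:\alpha\in\mathcal A\}=\mathcal C .
$$
If there is no balance law, then
$$
\operatorname{span}\{C_\beta b_\alpha:\alpha,\beta\in\mathcal A\}=\mathbb R^{n_y}.\tag{5}
$$

**Proof.** For $j$ modulo $|\omega|$, let $\mathcal R_j$ be the affine hull of the vectors $b_w$ with $w$ safe and $|w|\equiv j$. These sets are nonempty, and $\phi_v(\mathcal R_j)\subseteq\mathcal R_{j+|v|}$ for every safe $v$.

Iterating the contraction $\phi_{\omega^{N_0}}$ shows that $0\in\mathcal R_j$ for every $j$. Consequently $b_v=\phi_v(0)$ belongs to every $\mathcal R_j$ whenever $v$ is safe. So all the $\mathcal R_j$ equal one linear subspace $\mathcal R'\subseteq\mathcal R$. By Assumption 4, each $\phi_v$ with $v$ safe maps $\mathcal R'$ onto itself. The same then holds for $\phi_u=\phi_{\omega^{N_0}}^{-1}\circ\phi_{u\omega^{N_0}}$, and so $\mathcal R'=\mathcal R$.

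Apply the same argument to the invertible affine maps $\psi_v(Z):=C_v+ZA_v$. They satisfy $\psi_v(C_w)=C_{vw}$, and $\psi_{\omega^{N_0}}$ is a contraction fixing $0$. It follows that $\mathcal C$ is spanned by the matrices $C_w$ with $w$ safe and $|w|\equiv0$.

Select finitely many safe words, with lengths divisible by $|\omega|$, for each of the two spanning properties. By (2) and (4), $b_{\omega^Nw}=b_w$ and $C_{w\omega^N}=C_w$. The selected words can thus be padded to a common length. Add the power of $\omega$ of that length. Property (5) follows from Lemma 7. ∎

We call the elements of $\mathcal A$ *blocks*. If $v,w$ are concatenations of words from a fixed finite family of safe words, then $|b_v|\le\rho$, and $\|C_w\|=O(1)$ by a geometric series. Thus (2) and (4) give
$$
d_{vo^kw}=d_v+d_w+C_wA_o^kb_v=d_v+d_w+O(2^{-k}).\tag{6}
$$
If such a word $w$ ends with $o^k$, $k\ge0$, then $|x_w|\le2|b_w|\le2\rho\,2^{-k}$, and so
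$$
|w|\,m(w)=d_w+O(2^{-k}).\tag{7}
$$

### 4.2 Coarse and intermediate corrections

The first part of the word is obtained by sigma-delta modulation with long subwords.

**Lemma 13.** Let $r\in\operatorname{int}\mathbb Y$ and $\eta>0$. For a suitable $\rho$, there are a finite family of safe words and constants $c_1,R>0$ with the following property. For every large $q$ and every $z$ with $|z-qr|\le c_1q$, one can compute in $O(q)$ operations a concatenation $v$ of these words such that
$$
|v|=q,\qquad |d_v-z|\le R .
$$
From any state in $\mathcal B$, the sum of $l$ along $v$ is at most $q(L^*(r)+3\eta/4)$.

**Proof.** Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^{n_y}$. For small $\theta>0$, each point $r\pm\theta\mathbf e_j$ is a convex combination of linked means whose combined cost is less than $L^*(r)+\eta/4$. Apply Lemma 11 to the linked words involved.

For each of these points, concatenate the words $s_iw_i^{k_i}t_i\omega^{N_0}$, with lengths proportional to the convex weights up to bounded errors. Complete the result to a prescribed large length $\Lambda$ by a safe word of bounded length. Trajectories under $w_i^{k_i}$ converge to the limit cycle of $w_i$. Hence, for large $\Lambda$, we obtain safe words $v_j^\pm$ with two properties, valid from every state in $\mathcal B$:

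- The output sum is within $\Lambda\theta/(2\sqrt{n_y})$ of $\Lambda(r\pm\theta\mathbf e_j)$.
- The sum of $l$ is at most $\Lambda(L^*(r)+\eta/2)$, whatever input follows.

Fix such a $\Lambda$. Start $v$ with a safe word of bounded length congruent to $q$ modulo $\Lambda$, and keep track of the error
$$
e:=d_v-|v|r-(z-qr).
$$
At each step choose $j$ maximizing $|e_j|$, and append the word $v_j^\pm$ whose sign is opposite to that of $e_j$. The new error $e^+$ satisfies $|e^+-e|\le2\Lambda\theta$ and
$$
|e^+|^2\le|e|^2-\frac{\Lambda\theta}{\sqrt{n_y}}|e|+4\Lambda^2\theta^2 .
$$
While $|e|\ge8\sqrt{n_y}\Lambda\theta$, the norm therefore decreases by at least $\Lambda\theta/(4\sqrt{n_y})$ per step. Once it is at most $R:=10\sqrt{n_y}\Lambda\theta$, it remains so.

There are $q/\Lambda-O(1)$ steps and the initial error is at most $c_1q+O(1)$. Thus $c_1:=\theta/(8\sqrt{n_y})$ suffices. The cost bound follows by summation. ∎

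The second part encodes digits in the distances between blocks.

**Lemma 14.** Let (5) hold and let $R>0$. For every integer $K\ge1$ there is a vector $z'_K=O(K)$ with the following property. If $|z-z'_K|\le R$, one can compute in $O(K^2)$ operations a concatenation $g$ of blocks such that
$$
d_g=z+O(K2^{-K}).
$$
The word $g$ ends with $o^K$. Its length is $O(K^2)$ and does not depend on $z$.

**Proof.** Any $x\in\mathcal R$ can be written as $\sum_\alpha t_\alpha b_\alpha$, with coefficients that are fixed linear functions of $x$. Rounding them to integers $q_\alpha$ gives
$$
x=\sum_\alpha q_\alpha b_\alpha+A_ox' .
$$
Here $x'\in\mathcal R$ is bounded independently of $x$, because $A_o$ is invertible on $\mathcal R$. This step can be repeated with $x'$.

By (5), any $t$ with $|t|\le R$ equals $\sum_\beta C_\beta x_\beta$, with bounded vectors $x_\beta\in\mathcal R$ that depend linearly on $t$. Expanding each $x_\beta$ for $K$ steps yields
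$$
t=\sum_{k=0}^{K-1}\sum_{\alpha,\beta}q_{k\alpha\beta}\,C_\beta A_o^kb_\alpha+O(2^{-K}).\tag{8}
$$
The integers $q_{k\alpha\beta}$ are bounded in modulus by an integer $Q$ independent of $K$ and $t$.

For each triple $(k,\alpha,\beta)$, take $Q+q_{k\alpha\beta}$ copies of $\alpha o^k\beta o^{2K-k}$ and $Q-q_{k\alpha\beta}$ copies of $\alpha o^K\beta o^K$. Let $g$ be the concatenation of all these $O(K)$ words. Each has $2K+2$ blocks and ends with $o^K$. By (6) and (8), $d_g=z'_K+t+O(K2^{-K})$, where
$$
z'_K:=Q\sum_{k,\alpha,\beta}\big(2d_\alpha+2d_\beta+C_\beta A_o^kb_\alpha\big).
$$
Take $t=z-z'_K$. ∎

### 4.3 An oscillatory estimate

Lemma 14 uses a separate stretch of the word for each digit, which is why its length is quadratic. To obtain linear length, we show that two adjacent random words interact on all scales at once.

Let $\Sigma$ be the set of infinite sequences of blocks, with the uniform product measure $\mu$. A *cylinder* is the set of sequences with a given prefix, and its *depth* is the number of blocks in that prefix. We regard $a\in\Sigma$ as a past and $s\in\Sigma$ as a future, and define
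$$
x(a):=\lim_{k\to\infty}b_{a_k\cdots a_1},\qquad Z(s):=\lim_{k\to\infty}C_{s_1\cdots s_k}.
$$
Both limits are approached uniformly, with error $O(2^{-k})$.

**Proposition 15.** Let (5) hold. There is $\gamma\in(0,1]$ such that
$$
\Big|\iint\chi_1(a)\chi_2(s)\,e^{\mathrm i\xi^\top Z(s)x(a)}\,d\mu(a)\,d\mu(s)\Big|=O\big((1+|\xi|)^{-\gamma}\big),
$$
uniformly over $\xi\in\mathbb R^{n_y}$ and measurable functions with $|\chi_1|,|\chi_2|\le1$.

**Proof.** Fix $\xi\ne0$ and write $\Phi(a,s):=\xi^\top Z(s)x(a)$. All constants below are independent of $\xi,\chi_1,\chi_2$.

*Step 1: the size of a pair of cylinders.* For a past cylinder $P$ and a future cylinder $J$, set
$$
\Delta(P,J):=\max_{a,a'\in P,\ s,s'\in J}\big|\Phi(a,s)-\Phi(a',s)-\Phi(a,s')+\Phi(a',s')\big| .
$$
Let $D_x$ and $D_Z$ be the convex hulls of all differences $x(a)-x(a')$ and $Z(s)-Z(s')$, respectively. They are compact and symmetric. Comparing the sequences $(\alpha,o,o,\dots)$ and $(o,o,\dots)$ shows that $b_\alpha\in D_x$ and $C_\alpha\in D_Z$. By Lemma 12, these sets are neighborhoods of zero in $\mathcal R$ and $\mathcal C$. By (5), $\Delta(\Sigma,\Sigma)\ge c_0|\xi|$ for some $c_0>0$.

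If $P$ and $J$ have prefixes $a_1,\dots,a_i$ and $s_1,\dots,s_j$, then (2) gives
$$
\Delta(P,J)=\max_{Z\in D_Z,\ x\in D_x}\big|\xi^\top ZA_{a_i\cdots a_1s_1\cdots s_j}\,x\big| .
$$
The matrices $A_\alpha$ act invertibly on $\mathcal R$ and $\mathcal C$, and have norm at most $1/2$. Hence there are $\kappa\in(0,1)$ and $\Gamma\ge1$ such that every product $A$ of $k$ of them satisfies
$$
\kappa^kD_x\subseteq AD_x\subseteq\Gamma2^{-k}D_x,\qquad \kappa^kD_Z\subseteq D_ZA\subseteq\Gamma2^{-k}D_Z .
$$
Consequently, if either $P$ or $J$ is replaced by a subcylinder $k$ levels deeper, the new value $\Delta'$ satisfies
$$
\kappa^k\Delta(P,J)\le\Delta'\le\Gamma2^{-k}\Delta(P,J).\tag{9}
$$

For $t>0$, let $\mathcal J(P,t)$ consist of the maximal cylinders $J$ with $\Delta(P,J)\le t$. By (9), this is a finite partition of $\Sigma$. If $\Delta(P,\Sigma)>t$, comparison with the parent cylinder gives
$$
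\kappa t<\Delta(P,J)\le t\qquad\forall J\in\mathcal J(P,t).\tag{10}
$$

*Step 2: averages over future cylinders.* Choose a point $s_J$ in each cylinder $J$ and define
$$
F_J(a):=\frac1{\mu(J)}\int_J\chi_2(s)\,e^{\mathrm i(\Phi(a,s)-\Phi(a,s_J))}\,d\mu(s),
$$
$$
M(P,J):=\max\Big\{\sup_P|F_J|,\ \sup_{P'\subseteq P}\frac{\operatorname{osc}_{P'}F_J}{4\Delta(P',J)}\Big\},
$$
where $P'$ ranges over cylinders. Since $\operatorname{osc}_{P'}F_J\le\Delta(P',J)$, we have $M(P,J)\le1$.

Fix $k_0$ with $\Gamma2^{-k_0}\le1/4$. Suppose that $J$ is partitioned into finitely many cylinders $J_i$, each at least $k_0$ levels deeper. Put
$$
\pi_i:=\frac{\mu(J_i)}{\mu(J)},\qquad M_i:=M(P,J_i),\qquad \overline M:=\Big(\sum_i\pi_iM_i^2\Big)^{1/2}.
$$
We have
$$
F_J(a)=\sum_i\pi_i\,e^{\mathrm i(\Phi(a,s_{J_i})-\Phi(a,s_J))}F_{J_i}(a).
$$
On a cylinder $P'\subseteq P$, each exponential factor has oscillation at most $\Delta(P',J)$. By (9), $\operatorname{osc}_{P'}F_{J_i}\le4M_i\Delta(P',J_i)\le M_i\Delta(P',J)$. The Cauchy–Schwarz inequality now gives
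$$
\sup_P|F_J|\le\overline M,\qquad \operatorname{osc}_{P'}F_J\le2\overline M\,\Delta(P',J).\tag{11}
$$
In particular, $M(P,J)\le\overline M$.

*Step 3: cancellation.* Define
$$
\tau:=\min\{\kappa^{k_0+1},\kappa/100\},\qquad \pi_*:=(\#\mathcal A)^{-k_1},\qquad \zeta:=\pi_*\tau^2/2,
$$
where $k_1$ satisfies $\Gamma2^{-k_1}\le\tau$. Suppose that $\Delta(P,\Sigma)>1$. Take $J\in\mathcal J(P,1)$, and let $J_i$ be the members of $\mathcal J(P,\tau)$ that it contains. By (9) and (10), they lie between $k_0$ and $k_1$ levels below $J$. Thus Step 2 applies and $\pi_i\ge\pi_*$. We claim that
$$
|F_J(a)|\le(1-\zeta)\overline M\quad\text{for some }a\in P.\tag{12}
$$

The case $\overline M=0$ is immediate. Otherwise, divide all the functions by $\overline M$, so that $\overline M=1$, and suppose that (12) fails. Set
$$
z_i(a):=e^{\mathrm i\Phi(a,s_{J_i})}F_{J_i}(a),\qquad z(a):=\sum_i\pi_iz_i(a).
$$
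Then $|z|=|F_J|>1-\zeta\ge1/2$ on $P$, and
$$
\sum_i\pi_i\big(M_i^2-|z_i|^2\big)+\sum_i\pi_i|z_i-z|^2=1-|z|^2\le\pi_*\tau^2 .
$$
All summands are nonnegative. Hence $|z_i-z|\le\tau$ on $P$, and $M_i^2\le(1+\tau)^2+\tau^2\le4$. It follows that $\operatorname{osc}_PF_{J_i}\le8\tau$.

Choose $a,a',s,s'$ attaining $\Delta(P,J)$. Since $\Delta(P,J)>\tau$, the points $s,s'$ lie in different cylinders, say $J_1$ and $J_2$. Put $\vartheta_i:=\Phi(a,s_{J_i})-\Phi(a',s_{J_i})$. Replacing $s,s'$ by $s_{J_1},s_{J_2}$ changes the mixed difference by at most $2\tau$. Therefore
$$
\kappa-2\tau\le|\vartheta_1-\vartheta_2|\le1 .
$$
On the other hand, $|z_i(a)-e^{\mathrm i\vartheta_i}z_i(a')|\le8\tau$, and so $|z(a)-e^{\mathrm i\vartheta_i}z(a')|\le10\tau$ for $i=1,2$. This gives
$$
\frac{\kappa-2\tau}4\le\big|e^{\mathrm i\vartheta_1}-e^{\mathrm i\vartheta_2}\big|\,|z(a')|\le20\tau,
$$
which contradicts $\tau\le\kappa/100$. The claim is proved.

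*Step 4: induction.* Define
$$
E(P):=\sum_{J\in\mathcal J(P,\tau)}\mu(J)M(P,J)^2\le1 .
$$
Choose $k_2$ with $\Gamma2^{-k_2}\le\min\{\zeta/4,\kappa^{k_0+1}\tau\}$. Suppose that $\Delta(P,\Sigma)>\kappa^{-k_2}$, and let $P'$ range over the subcylinders of $P$ that are $k_2$ levels deeper.

Take $J\in\mathcal J(P,1)$, with $\overline M$ as in Step 3. By (11), $M(P',J)\le\overline M$ for every $P'$. For the cylinder $P'$ that contains the point in (12), (9) and (11) give $M(P',J)\le(1-\zeta/2)\overline M$. Averaging over $P'$ and summing over $J$, we obtain
$$
\operatorname*{avg}_{P'}\sum_{J\in\mathcal J(P,1)}\mu(J)M(P',J)^2\le(1-\gamma_0)E(P),\qquad \gamma_0:=\tfrac12\zeta\,(\#\mathcal A)^{-k_2}.\tag{13}
$$

Now fix $P'$. Every $J\in\mathcal J(P,1)$ satisfies $\Delta(P',J)\le\kappa^{k_0+1}\tau$, so it lies in some $J'\in\mathcal J(P',\tau)$. Since $\Delta(P',\Sigma)>1$, (10) gives $\Delta(P',J')>\kappa\tau$. By (9), $J$ is at least $k_0$ levels below $J'$. Step 2, applied on $P'$ to each $J'$, shows that $E(P')$ is at most the inner sum in (13). Hence
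$$
\operatorname*{avg}_{P'}E(P')\le(1-\gamma_0)E(P).\tag{14}
$$

We may assume that $c_0|\xi|>1$. Let $t$ be the largest integer with $\kappa^{tk_2}c_0|\xi|>1$. By (9), inequality (14) can be applied $t$ times, starting from $P=\Sigma$. So the average of $E(P)$ over the cylinders of depth $tk_2$ is at most $(1-\gamma_0)^t$. For $a\in P$,
$$
\Big|\int\chi_2(s)e^{\mathrm i\Phi(a,s)}d\mu(s)\Big|\le\sum_{J\in\mathcal J(P,\tau)}\mu(J)|F_J(a)|\le E(P)^{1/2}.
$$
The double integral is therefore at most $(1-\gamma_0)^{t/2}$ in modulus. Since $t=\log|\xi|/(k_2\log(1/\kappa))+O(1)$, the proposition follows. ∎

### 4.4 Fine correction

**Lemma 16.** Let (5) hold. For every large $n$ there is a vector $z_n=O(n)$ with the following property. If $|z-z_n|\le n^{-n_y-1}$, some concatenation $f$ of blocks satisfies
$$
d_f=z+O(2^{-n/8}).
$$
The word $f$ ends with $o^n$. Its length is $O(n)$ and does not depend on $z$.

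**Proof.** Let $a,s$ be independent with law $\mu$, and let $W:=a_n\cdots a_1s_1\cdots s_n$. By (2),
$$
d_W=d_{a_n\cdots a_1}+d_{s_1\cdots s_n}+Z(s)x(a)+O(2^{-n}).
$$
The first term depends only on $a$ and the second only on $s$. Proposition 15 therefore gives
$$
\big|\mathbb E\,e^{\mathrm i\xi^\top d_W}\big|=O\big((1+|\xi|)^{-\gamma}+|\xi|2^{-n}\big),
$$
which is $O((1+|\xi|)^{-\gamma})$ for $|\xi|\le2^{n/2}$.

Take $\nu:=\lceil(n_y+2)/\gamma\rceil$ independent copies $W_1,\dots,W_\nu$ of $W$, and let $S:=\sum_jd_{W_j}$. Then $|S|=O(n)$. The characteristic function of $S$ is $O((1+|\xi|)^{-n_y-2})$ for $|\xi|\le2^{n/2}$.

Add to $S$ an independent centered Gaussian vector with covariance $\sigma^2I$, where $\sigma:=2^{-n/4}$. Let $G$ be the density of the sum. Fourier inversion gives
$$
\sup|\nabla G|\le O(1)\int|\xi|(1+|\xi|)^{-n_y-2}d\xi+\int_{|\xi|>\sigma^{-2}}|\xi|e^{-\sigma^2|\xi|^2/2}d\xi=O(1).
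$$
At least half of the mass of $G$ lies in a ball of radius $O(n)$ about the origin. Thus $G(z_n)\ge2c'n^{-n_y}$ at some point $z_n=O(n)$, with $c'>0$ independent of $n$. For large $n$, the gradient bound implies
$$
G(z)\ge c'n^{-n_y}\qquad\text{whenever }|z-z_n|\le n^{-n_y-1}.
$$

If such a $z$ were farther than $\sqrt\sigma$ from every value of $S$, we would have $G(z)\le\sigma^{-n_y}e^{-1/(2\sigma)}$. This is impossible for large $n$. So some outcome satisfies $|S-z|\le2^{-n/8}$. For this outcome, take $f:=W_1o^n\cdots W_\nu o^n$ and use (6). ∎

### 4.5 Proofs of the main results

**Proof of Theorem 9.** Take $\rho,c_1,R$ from Lemma 13, and then $\mathcal A$ from Lemma 12. Let $|r'-r|\le c_1/4$.

*(i)* Set $n:=\lfloor c_2p\rfloor$ and $K:=\lceil p^{1/3}\rceil$, where $c_2>0$ is small. We construct
$$
w=v\,o^K\,g\,o^n\,f,
$$
with $v,g,f$ from Lemmas 13, 14 and 16. The lengths of $g$ and $f$ are known in advance. The length left for $v$ is $q=p-O(n)-O(K^2)$.

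The target $z:=pr'-z'_K-z_n$ satisfies
$$
|z-qr|\le c_1p/4+O(n)+O(K^2)\le c_1q
$$
if $c_2$ is small and $p$ is large. Lemma 13 gives $v$ with $|d_v-z|\le R$.

The point $pr'-z_n-d_v$ is then within $R$ of $z'_K$. Lemma 14 and (6) give $g$ such that
$$
d_{vo^Kg}=pr'-z_n+O(K2^{-K}).
$$
For large $p$, the point $pr'-d_{vo^Kg}$ is therefore within $n^{-n_y-1}$ of $z_n$. Use it as the target in Lemma 16. By (6) and (7),
$$
p\,m(w)=pr'+O(2^{-n/8}).
$$
This is the required error bound, and $w$ is admissible because it is safe.

The limit cycle of $w$ is in $\mathcal B$ at the start of $v$ and of each later block. The sum of $l$ is at most $q(L^*(r)+3\eta/4)$ along $v$, and it is $O(n)+O(K^2)$ along the rest. Decreasing $c_2$ if necessary gives $L(w)\le L^*(r)+\eta$ for large $p$.

*(ii)* Repeat the argument with $w=v\,o^Kg$, $K:=\lfloor c_2\sqrt p\rfloor$ and $z:=pr'-z'_K$. Now $p-q=O(c_2^2p)$, and $p\,m(w)=pr'+O(K2^{-K})$. Only Lemmas 13 and 14 are used, and they require $O(p)$ operations. ∎

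**Proof of the upper bounds in Theorem 8.** The bound in *(i)* follows from Theorem 9 with $l=0$ and the compactness of $\mathbb K$.

To see that $\operatorname{int}\mathbb Y\ne\emptyset$, apply Lemma 11 with no additional linked words, and then Lemmas 12 and 14 with $R=1$. By (7), the vectors $|g|\,m(g)$ approximate every point of a unit ball to within $O(K2^{-K})$. For a fixed large $K$, the means $m(g)$ thus lie in no hyperplane. The words $g$ are safe and hence linked to $\omega$, with empty connecting words.

The bound $O(1/p)$ in *(iii)* follows from Lemma 13 with $q=p$ and $z=pr$, together with (7) for $k=0$. That lemma does not use (5). ∎

**Proof of Corollary 10.** The lower bounds follow from Theorem 8, after discarding the countably many references that equal some $m(w)$.

For the upper bound, take the word of Theorem 9*(i)* with $r'=r$ and $p=\lceil c^{-1}\log(1/\varepsilon)\rceil$. Denote the states and inputs of its limit cycle by $\bar x_j,\bar u_j$. The word is a concatenation of safe words from a finite family that is independent of $p$. Hence the $\bar x_j$ lie in a fixed compact subset of $\operatorname{int}\mathbb X$, and the transition matrices along the cycle decay exponentially, uniformly in $p$.

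The periodic Lyapunov equations
$$
P_j=I+A_{\bar u_j}^\top P_{j+1\bmod p}A_{\bar u_j}
$$
therefore have solutions $P_j\succeq I$ that are bounded uniformly in $p$. For a small $\delta>0$ independent of $p$, the sets $\{x:(x-\bar x_j)^\top P_j(x-\bar x_j)\le\delta\}$ form a periodic invariant tube in $\mathbb X$, and they contain balls of a fixed radius.

Use these terminal sets, the terminal weights $P_j$ and the stage cost $|x-\bar x|^2+|u-\bar u|^2$. By the main theorem of [1] and its proof, the resulting FCS-MPC problem is recursively feasible, and its value function decreases at each step by at least the stage cost. Hence the state converges to the limit cycle. Since $\mathbb U$ is finite, the input eventually equals the periodic input. The long-run mean output is therefore $m(w)$. ∎

## 5 Illustrative Examples

**Example 1 (linear plants).** If $A_u=A$ is Schur and $C_u=C$, then $h^\top=\xi^\top C(I-A)^{-1}$ gives a balance law for every $\xi\ne0$. The polynomial case applies. This includes the ideal buck converter with a resistive load.

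**Example 2 (buck-boost converter).** The converter in [1, Example 2] has switches $s_1,s_2\in\{0,1\}$ and dynamics
$$
C\dot v_C=s_2i_L-I_s,\qquad L\frac{di_L}{dt}=s_1V_s-s_2v_C-R_Li_L,\qquad y=v_C .
$$
Here $V_s=30$ V, $I_s=2$ A, $R_L=0.2\ \Omega$, $L=100\ \mu$H and $C=22\ \mu$F. The sampling time is $T_s=2.5\ \mu$s and $\mathbb X=[0,50]\times[0,10]$.

Let $\omega$ be the stabilized word of period 6 given in [1]. Its limit cycle lies in $[17.9,18.7]\times[3.6,4.7]$. From $x_\omega\approx(18.39,4.63)$, one sample of any input changes $v_C$ by less than $0.4$ V and $i_L$ by less than $0.75$ A. For two trajectories with the same inputs, the quantity $(\delta v_C)^2+(L/C)(\delta i_L)^2$ does not increase. The subsequent deviation from the limit cycle is therefore below $1.7$ V and $0.8$ A, and Assumption 5 holds.

The two modes with $s_2=0$ share the matrix $\operatorname{diag}(1,e^{-R_LT_s/L})$, and their affine terms differ by a nonzero multiple of $\mathbf e_2$. Thus $\mathbf e_2\in\mathcal R$. For $s_2=1$, the first entry of $A_u\mathbf e_2$ is nonzero, because $T_s$ is shorter than half of the resonance period. So $\mathcal R=\mathbb R^2$.

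Taking $x=\mathbf e_1$ and $s_2=0$ in (3) gives $\xi=0$. There is no balance law, and the converter has exponentially accurate limit cycles for every reference in $\operatorname{int}\mathbb Y$.

**Example 3 (unstable subsystems).** In [1, Example 1] there are two unstable modes, $y=x\in\mathbb R^2$ and $\mathbb X=[-10,10]^2$. We use the limit cycle and terminal weights reported there.

The three points of the cycle are not collinear, so $\mathcal R=\mathbb R^2$. A balance law would require $h^\top(A_1-A_2)=0$ with $h\ne0$, whereas $\det(A_1-A_2)\approx-0.53$.

After one inserted input, the terminal cost of the deviation is below 15. This cost does not increase along the cycle and dominates the squared Euclidean norm, so the deviation stays below 4. The coordinates of the cycle are at most $1.2$ in modulus, and Assumption 5 holds. Both mean outputs can thus be placed simultaneously with exponential accuracy, anywhere in $\operatorname{int}\mathbb Y$.

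**Example 4 (invertibility is needed).** Let $\mathbb X=\mathbb R$ and $y=x$, with the two modes $x\mapsto x/2+1$ and $x\mapsto0$. Assumption 5 holds, $\mathbb Y=[0,2]$, and there is no balance law.

The mean of a limit cycle that uses the second mode depends only on the unordered list of gaps between its uses. The number of partitions of $p$ is at most $e^{\pi\sqrt{2p/3}}$. The Borel–Cantelli lemma then gives $e_p(r)\ge e^{-3\sqrt p}$ for almost every $r$ and all large $p$. Hence Assumption 4 cannot be dropped from Theorem 8*(i)*.

## 6 Conclusions

For switched affine systems with invertible state matrices and a stabilizable limit cycle with a constraint margin, a rank test determines how the period must grow with the required accuracy. For almost every interior reference, a balance law forces a period that is a power of $1/\varepsilon$. Without one, the shortest period is of order $\log(1/\varepsilon)$, and the corresponding limit cycles can be stabilized by FCS-MPC with terminal sets of uniform size.

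The results are asymptotic and concern the mean output of the nominal model. The constant $c$ produced by the proof is very small, and we do not determine the optimal exponent, which is at most $(\log N_s)/n_y$ for almost every reference. It also remains open whether a period of order $\log(1/\varepsilon)$ can be achieved by an algorithm whose running time is polynomial in $\log(1/\varepsilon)$.
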